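# Scalable Approximation of Maximal Safe Sets for Discrete-Time Linear Systems with Unknown Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal set of initial states from which a disturbed linear system can be kept safe when its integer input delay is unknown but has a known upper bound. The plant is known, its $n$-dimensional state is measured, the input and disturbance sets are symmetric polytopes, and the initial input history is zero. For a constant delay, we obtain inner and outer bounds on this set from a delay-free auxiliary system of dimension $2n$. If the disturbances span the input directions, the bounds differ by at most a factor $1+2\sqrt2$ in the size of the disturbance, for every plant and every delay range, and this constant is sharp. Otherwise they agree up to boundary points, under an interior condition. For plants of the first kind and deterministic controllers, we then determine when a design for a known delay $T$ and a $K$ times larger disturbance is guaranteed to withstand uncertain delays of at most $\tau$ steps. The answer is exact for one constant delay and for time-varying delays without clock synchronization. For $m$ box-constrained inputs with separate constant delays, $T/\tau$ fixed in $(r+1,r+2)$ with integer $r\ge1$, and $\tau$ large, the optimal $K$ is of order $m^{1/r}$. Keeping $K$ bounded requires $T$ to be exponential in $m$, even when $\tau=1$.

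## I. Introduction

Safety supervisors are commonly built from robust controlled invariant sets [1], which are hard to compute in high dimension. An input delay raises the dimension, because every command in transit becomes a state. Liu, Yang and Ozay [2] removed this difficulty for a known delay. Using a predictor in the spirit of [3], they recover the maximal invariant set from a computation in the dimension of the plant. They close by asking about uncertain delays, and about the role of the actuator protocol when the delay varies.

An unknown delay changes the nature of the problem. The controller can learn the delay only from the effect of its own commands. The disturbance can hide small commands, and large ones may be unsafe. A direct solution is a game whose state contains both the input history and the set of delays not yet ruled out. We show that this game can be avoided at a bounded cost, by the following observation. A command that is just large enough to be seen is comparable to a disturbance, so a robust controller can absorb it. If no command can be seen, then the whole control action is comparable to a disturbance and can be omitted.

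Several works address uncertain input delays. Delay-adaptive predictors are developed in [4]. Barrier functions are made robust to delay errors in [5], [6] and are combined with set-membership delay estimation in [7]. Data-driven designs appear in [8], [9]. These works give sufficient conditions and, to our knowledge, do not bound their conservativeness relative to the best safe controller. Limits over all controllers are studied in [10] for a scalar plant with parametric uncertainty, and the tension between safety and information is studied in [11]. We borrow two ideas from worst-case identification. Models can be told apart only when their responses differ by more than twice the noise [12], and identifying an impulse response can take exponentially long [13], [14]. Those lower bounds do not apply directly here, since a safe controller need not identify the plant. Buffering a varying delay into a constant one goes back to [15].

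Our contributions, under the assumptions of Section II, are the following.

- For an unknown constant delay, we bound the maximal safe set through a $2n$-dimensional recursion. When the disturbances span the input directions, the loss is at most the sharp factor $1+2\sqrt2$, and no method that returns a convex set can guarantee a factor of $3$ or less (Section III).
- For the same plants, we find all margins in delay and disturbance that make a known-delay design sufficient. They are the same for an unknown constant delay and for arbitrarily varying delays under the best unsynchronized protocol. No margin suffices if the actuator holds or zeroes its input when no packet arrives (Section IV).
- For $m$ box-constrained inputs with separate unknown constant delays, we construct a probing scheme and prove lower bounds that match it in order of magnitude when $\tau$ is large (Section V).

**Notation:** The Minkowski sum and difference are $\oplus$ and $\ominus$. We write $D_k=D\oplus AD\oplus\dots\oplus A^{k-1}D$, with $D_0=\{0\}$. The norm on $\operatorname{span}D$ with unit ball $D$ is $\|\cdot\|$. Time intervals consist of integers.

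## II. Preliminaries and Problem Statement

### A. Safety with a Known Delay

Consider the system

$$x(t+1)=Ax(t)+Bu(t-\sigma)+d(t),\qquad u(t)=0\ \text{ for }t<0, \tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in U\subset\mathbb R^m$, $d(t)\in D$ and state constraint set $X$. The sets $X,U,D$ are bounded polytopes, with $U=-U$ and $D=-D$. We call the plant *covered* if $\operatorname{im}B\subseteq\operatorname{span}D$. This holds whenever $D$ has an interior point. For a covered plant, let $\beta=\max_{u\in U}\|Bu\|$.

A *controller* is any sequence of deterministic maps $(x(0),\dots,x(t))\mapsto u(t)\in U$. At time $t$ it knows the *residuals*

$$w(s)=x(s+1)-Ax(s),\qquad s<t.$$

It is *safe from $x_0$ for $(\sigma,D)$* if $x(0)=x_0$ implies $x(t)\in X$ for all $t\ge0$ and all disturbance sequences in $D$.

The prediction $\hat x_\sigma(t)=A^\sigma x(t)+\sum_{i=1}^{\sigma}A^{i-1}Bu(t-i)$ satisfies

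$$\hat x_\sigma(t+1)=A\hat x_\sigma(t)+Bu(t)+A^\sigma d(t). \tag{2}$$

A set is *controlled invariant* for (2) if, at each of its points, some $u\in U$ keeps the successor in the set for all $d\in D$. Let $\hat C_\sigma$ be the maximal such set in $X\ominus D_\sigma$. It is convex, because taking convex hulls preserves invariance. We use the reduction of [2] in the following form.

**Proposition 1.** *A controller is safe from $x_0$ for $(\sigma,D)$ if and only if, for all disturbances, $x(0),\dots,x(\sigma)\in X$ and $\hat x_\sigma(t)\in\hat C_\sigma$ for every $t\ge1$.*

*Proof.* The error $x(t+\sigma)-\hat x_\sigma(t)$ ranges over $D_\sigma$ as $d(t),\dots,d(t+\sigma-1)$ vary, and these disturbances do not affect $\hat x_\sigma(t)$. This gives sufficiency. It also shows that a safe controller keeps $\hat x_\sigma(t)$ in $X\ominus D_\sigma$. The set of all values taken by the prediction is controlled invariant, so it lies in $\hat C_\sigma$. ∎

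### B. Problem Statement

Let $\mathcal T$ be a finite set of nonnegative integers with largest element $\tau$. The *maximal safe set* $W_{\mathcal T}(D)$ consists of the states from which a single controller is safe for $(\sigma,D)$ for all $\sigma\in\mathcal T$.

**Problem 1.** Approximate $W_{\mathcal T}(D)$, with a guaranteed loss, by set operations whose dimension does not depend on $\mathcal T$.

For a known delay $T$, the set $W_{\{T\}}(D)$ is the slice at zero input history of the set computed in [2]. Let $K\ge1$. We call $(T,K)$ *sufficient* for a model of delay uncertainty if the following holds for every covered plant: from every $x_0\in W_{\{T\}}(KD)$, safety can be enforced in that model against disturbances in $D$.

**Problem 2.** Determine the sufficient pairs $(T,K)$.

### C. Two Comparison Tools

The first lemma underlies our controllers, and the second our lower bounds.

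**Lemma 1.** *Let a controller be safe from $x_0$ for $(\sigma,KD)$. Let $x(\cdot)$ be any sequence starting at $x_0$, and let $v(t)$ be the commands of the controller along it, with $v(t)=0$ for $t<0$. If $w(t)-Bv(t-\sigma)\in KD$ for all $t\ge0$, then the sequence stays in $X$.*

*Proof.* The sequence is the closed-loop trajectory for the disturbance $w(t)-Bv(t-\sigma)$. ∎

**Lemma 2.** *Fix $U$, $K\ge1$, a matrix $B'\in\mathbb R^{k\times m}$, a symmetric polytope $D'\subset\mathbb R^k$ with interior, and nonempty polytopes $Z_0,\dots,Z_H\subset\mathbb R^k$. There are a covered plant and a state $x_0$ with the following properties. Up to coordinates that are identically zero, the input matrix is $B'$ and the disturbance set is $D'$. For disturbances in $KD'$, a trajectory from $x_0$ stays in $X$ if and only if $w(t)\in Z_t$ for $0\le t\le H$.*

*Proof.* Use the state $(z,q)$, where $z(0)=0$ and $z(t+1)$ is $B'$ times the applied input plus the disturbance. Let $q$ be an autonomous shift register that runs through the unit vectors $q_{-1},q_0,\dots,q_H$ of $\mathbb R^{H+2}$ and then stays at $0$. Put $Z=B'U\oplus KD'$. Let $X$ be the convex hull of $Z\times\{q_{-1},0\}$ and the sets $Z_t\times\{q_t\}$.

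The points $0,q_{-1},\dots,q_H$ are affinely independent, so the slices of $X$ at these points are exactly the given sets. Finally, $z(t+1)=w(t)\in Z$ for all $t$, and $q(t+1)=q_t$ for $t\le H$. ∎

We call this a *test plant* and describe it by its requirements on $w$. At times with no stated requirement, $Z_t=Z$. The dimension of a test plant grows with $H$.

## III. Prediction Dynamics for an Unknown Delay

We first solve an easier problem exactly. An *informed controller* receives $\min\{\sigma,t\}$ at time $t$, in addition to the states. It thus learns the delay at time $\sigma+1$, when its first command shows in the state. For each fixed $\sigma$ it is an ordinary controller, so Proposition 1 and Lemma 1 apply to it.

Until the first command arrives, the plant runs without input, and all commands in transit can be summarized by one vector:

$$y(t+1)=Ay(t)+Bu(t),\qquad y(0)=0.$$

Indeed, for $t\le\sigma$,

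$$\hat x_\sigma(t)=A^\sigma x(t)+y(t),\qquad \hat x_\sigma(t+1)=A^\sigma\big(Ax(t)+d(t)\big)+y(t+1). \tag{3}$$

So $(x,y)\in\mathbb R^{2n}$ determines the predictions for all remaining delays at once.

Set $V_{\tau+1}=\mathbb R^{2n}$. For $t=\tau,\dots,0$, let $\Omega_t$ be the set of $(x,y,u)\in X\times\mathbb R^n\times U$ such that, for all $d\in D$,

$$\begin{aligned}&(Ax+d,\ Ay+Bu)\in V_{t+1},\\ &A^\sigma(Ax+d)+Ay+Bu\in\hat C_\sigma\quad\text{for all }\sigma\in\mathcal T\text{ with }\sigma\ge t.\end{aligned}\tag{4}$$

Let $V_t$ be the projection of $\Omega_t$ onto $(x,y)$. All these sets are convex.

**Lemma 3.** *We have $(x_0,0,v)\in\Omega_0$ if and only if some informed controller with first command $v$ is safe from $x_0$ for $(\sigma,D)$ for all $\sigma\in\mathcal T$.*

*Proof.* Let $(x_0,0,v)\in\Omega_0$. While $\min\{\sigma,t\}=t$, choose $u(t)$ with $(x(t),y(t),u(t))\in\Omega_t$, starting with $v$. For $t<\sigma$ we have $x(t+1)=Ax(t)+d(t)$, so the first line of (4) allows the choice to be repeated. Hence $x(0),\dots,x(\sigma)\in X$. By (3), $\hat x_\sigma(t)\in\hat C_\sigma$ for $1\le t\le\sigma+1$. From time $\sigma+1$ on, the controller knows $\sigma$ and keeps the prediction in $\hat C_\sigma$. Proposition 1 gives safety.

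Conversely, run a safe informed controller with delay $\tau$. For $t\le\tau$, let $R_t$ be the set of triples $(x(t),y(t),u(t))$ that can occur. The same disturbances produce the same triple under every $\sigma\in\mathcal T$ with $\sigma\ge t$. By Proposition 1 and (3), each triple has $x(t)\in X$ and satisfies the second line of (4). For $t<\tau$, each of its successors extends to a triple in $R_{t+1}$. Backward induction gives $R_t\subseteq\Omega_t$. ∎

An ordinary controller can obtain the same information if its first command cannot be hidden. This suggests the sets

$$\begin{aligned}W^{\rm out}(D)&=\{x\mid \exists v:\ (x,0,v)\in\Omega_0\},\\ W^{\rm in}(D)&=\{x\mid \exists v:\ (x,0,v)\in\Omega_0,\ Bv\notin2D\}\ \cup\ O,\end{aligned}$$

where $O=\{x\mid A^kx\in X\ominus D_k\ \forall k\ge0\}$ is the set from which zero input is safe. The next lemma shows that a visible command is always nearby, unless the actuator is weak.

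**Lemma 4.** *Let the plant be covered and $\beta>2\sqrt2$. For every $a\in U$ there is $v\in U$ with $\|Bv\|>2$ and $\|B(v-a)\|\le2\sqrt2$.*

*Proof.* Write $|u|_B=\|Bu\|$. If $|a|_B>2$, take $v=a$. Otherwise choose $p\in U$ with $|p|_B=\beta$, and put

$$v_\pm(s)=(1-s)a\pm sp\in U,\qquad 0\le s\le1.$$

The function $\max_\pm|v_\pm(s)|_B$ is convex, at most $2$ at $s=0$, and larger than $2$ at $s=1$. So it is at most $2$ exactly on an interval $[0,s_0]$ with $s_0<1$. Since $v_+(s)-v_-(s)=2sp$, we have $s_0\le2/\beta$. Also $|v_\pm(s_0)-a|_B=s_0|a\mp p|_B$.

If $s_0\ge1/2$, then $|a\mp p|_B=2|v_\mp(1/2)|_B\le4$. Both distances are then at most $8/\beta<2\sqrt2$. If $s_0<1/2$, then $s_0(a\mp p)$ lies on the segment from $v_\mp(s_0)$ to $-v_\pm(s_0)$. Both distances are then at most $2$. In either case, one of $v_\pm(s)$ has the required properties for $s$ slightly larger than $s_0$. ∎

Our main result compares these sets with the best that any controller can achieve. Let $K_*=1+2\sqrt2$.

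**Theorem 1.** *For every system (1) and every finite delay set $\mathcal T$:*

*(a) $W^{\rm in}(D)\subseteq W_{\mathcal T}(D)\subseteq W^{\rm out}(D)$.*

*(b) If the plant is covered, then $W_{\mathcal T}(K_*D)\subseteq W^{\rm out}(K_*D)\subseteq W^{\rm in}(D)$.*

*(c) If the plant is not covered and $\{(x,v)\mid(x,0,v)\in\Omega_0\}$ has an interior point, then $W^{\rm in}(D)$ contains the interior of $W^{\rm out}(D)$.*

*Proof.* (a) Every controller is an informed controller, so Lemma 3 gives the second inclusion. For the first, zero input is safe from $O$. If instead the first command satisfies $Bv\notin2D$, then $w(t)\in D$ for $t<\sigma$, whereas $w(\sigma)=Bv+d(\sigma)\notin D$. The residuals therefore determine $\min\{\sigma,t\}$ at each time $t$. So the informed controller of Lemma 3 can be implemented as an ordinary one.

(b) The first inclusion is (a). Let $x_0\in W^{\rm out}(K_*D)$, and take an informed controller that is safe from $x_0$ against $K_*D$. Denote its commands by $v(t)$.

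If $\beta\le2\sqrt2$, every zero-input trajectory with disturbances in $D$ satisfies $\|w(t)-Bv(t-\tau)\|\le1+\beta\le K_*$. By Lemma 1, $x_0\in O$.

If $\beta>2\sqrt2$, apply Lemma 4 to $a=v(0)$ to obtain $v'$. Replace the first command by $v'$ and keep all later maps. Under any delay $\sigma\in\mathcal T$, the difference $w(t)-Bv(t-\sigma)$ equals $d(t)$ for $t\ne\sigma$ and $d(\sigma)+B(v'-a)$ for $t=\sigma$. By Lemma 1, the modified controller is safe against $D$. Lemma 3 gives $(x_0,0,v')\in\Omega_0$ for the disturbance set $D$, and $Bv'\notin2D$.

(c) A projection maps the interior of a convex set with nonempty interior onto the interior of its image. So for $x$ in the interior of $W^{\rm out}(D)$, the commands $v$ with $(x,0,v)\in\Omega_0$ include a nonempty open set. This open set is not contained in the proper subspace $\{v\mid Bv\in\operatorname{span}D\}$. ∎

Applying the theorem to multiples of $D$ gives the following.

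**Corollary 1.** *For a covered plant and any $x_0$, let $\gamma$ be the supremum of the $c>0$ with $x_0\in W_{\mathcal T}(cD)$, or $0$ if there is none. Define $\gamma^{\rm in}$ and $\gamma^{\rm out}$ likewise. Then $\gamma^{\rm out}/K_*\le\gamma^{\rm in}\le\gamma\le\gamma^{\rm out}$.*

The construction uses $|\mathcal T|+1$ invariant sets in $\mathbb R^n$ and $\tau+1$ predecessor steps for a $2n$-dimensional system. It bounds the dimension of the computation, but not the number of facets or of fixed-point iterations. The set $W^{\rm in}$ remains safe if each $\hat C_\sigma$ is replaced by a controlled invariant subset, since the first half of Lemma 3 does not use maximality.

We next show that $K_*$ cannot be lowered, and that every convex description must incur a loss.

**Theorem 2.** *Let $\mathcal T=\{2,3\}$.*

*(a) For each $1\le K<K_*$, some covered plant has $W^{\rm out}(KD)\not\subseteq W_{\mathcal T}(D)$.*

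*(b) For some covered single-input plant, no convex set $C$ satisfies $W_{\mathcal T}(3D)\subseteq C\subseteq W_{\mathcal T}(D)$.*

*Proof.* For $a,p\in U$, take the test plant with $B'=I$ and requirements

$$\|w(3)-a\|\le K,\qquad\|w(5)-p\|\le K,\qquad\|w(6)+p\|\le K.$$

An informed controller sends $a,a,p$ and knows $\sigma$ at time $3$. It continues with $p,-p$ if $\sigma=2$ and with $-p$ if $\sigma=3$. This is safe against $KD$.

Suppose an ordinary controller is safe against $D$. The delay $3$ forces $\|u(0)-a\|\le K-1$. If $\|u(0)\|\le2$, the residuals $0,\ 0,\ u(0)/2$ are possible under both delays. The resulting $u(3)$ must then be within $K-1$ of both $p$ and $-p$. Hence, when $\|p\|>K-1$, safety requires

$$\|u(0)\|>2\quad\text{and}\quad\|u(0)-a\|\le K-1. \tag{5}$$

(a) Take $U=\{u\in\mathbb R^2\mid |u_1|+|u_2|\le1\}$, $a=(1,0)$, $p=(0,1)$ and

$$\|z\|=\max\{2|z_1|+2|z_2|,\ 2\sqrt2\,|z_2|\}.$$

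Then $\|p\|=2\sqrt2>K-1$. If $u\in U$ and $\|u\|>2$, then $|u_2|>1/\sqrt2$. Therefore $\|u-a\|\ge2(1-u_1)+2|u_2|\ge4|u_2|>2\sqrt2$, and (5) fails.

(b) Take $K=3$, $D'=[-1,1]$, $U=[-7,7]$, $p=7$ and $a=7\theta$. Here $\theta\in[-1,1]$ is an additional constant state, and the sets in the proof of Lemma 2 are taken as polytopes in $(z,\theta)$. For $\theta=\pm1$, the first command lies outside $[-6,6]$. Both initial states therefore belong to $W_{\mathcal T}(3D)$, by Lemma 3 and Theorem 1(a). At their midpoint $\theta=0$, (5) fails. ∎

## IV. Extension to Time-Varying Delays

Let $\tau\ge1$. Suppose the packet sent at time $t$ arrives at time $t+\sigma(t)$, where $\sigma(t)\in[0,\tau]$ is arbitrary. Packets may carry any data, and the controller may stay silent. The actuator has no sensor and no return channel. A *protocol* is a deterministic causal rule that computes the applied input in $U$ from the packets received and their arrival times.

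With synchronized clocks, buffering produces the known delay $\tau$ [15], so $(\tau,1)$ is sufficient. We consider two other classes of protocols.

- A protocol is *unsynchronized* if it applies zero until the first arrival, and shifting all arrivals in time shifts its output equally.
- A protocol is *hold-or-zero* if, whenever no packet arrives, it repeats its previous input or applies zero. Its rule for clashing packets is arbitrary.

Within each class, the protocol may be designed together with the controller.

**Theorem 3.** *For $\tau\ge1$, an integer $T\ge0$ and $K\ge1$, the following are equivalent.*

*(i) $(T,K)$ is sufficient for an unknown constant delay in $[0,\tau]$.*

*(ii) $(T,K)$ is sufficient for time-varying delays in $[0,\tau]$ with unsynchronized protocols.*

*(iii) Either $T=2\tau$ and $K>3$, or $T>2\tau$ and $K>2$.*

*For time-varying delays with hold-or-zero protocols, no pair is sufficient.*

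*Proof.* *(iii) implies (i).* Take a controller that is safe for $(T,KD)$, and let $v(t)$ be its commands along the actual trajectory. If $\beta\le K-1$, zero input is safe by Lemma 1. Otherwise choose $p\in U$ with $\|Bp\|=K-1$, and begin with a probe of length $L\le T-\tau$.

If $T=2\tau$, the probe is $(p,0,\dots,0)$ with $L=\tau$. The residual first leaves $D$ at time $\sigma$, so $w(0),\dots,w(\tau-1)$ determine $\sigma$. If $T>2\tau$, the probe is $(p,-p,\dots,-p)$ with $L=\tau+1$. Two delays $\sigma<\sigma'$ then place $w(\sigma')$ in the disjoint sets $-Bp+D$ and $Bp+D$.

In both cases $\sigma$ is known at time $L$. From then on, send $u(t)=v(t+\sigma-T)$. The difference $w(t)-Bv(t-T)$ is $d(t)$ plus at most one term $\pm Bp$, so Lemma 1 gives safety.

*(iii) implies (ii).* The case $\beta\le K-1$ is unchanged. Otherwise, send the whole probe in one packet at time $0$ and stay silent before time $T-\tau$. When the packet arrives, the actuator starts a counter at zero and plays the probe. As above, the controller knows $\sigma(0)$ at time $L$. At time $t+T-\tau$ it sends $v(t)$ with the label $t+T-\sigma(0)$. This packet arrives by time $t+T$, and the actuator applies it when the counter equals the label, which is at time $t+T$. At all other times after the probe it applies zero. Lemma 1 again gives safety.

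*(ii) implies (i).* Under a constant delay $\sigma$, an unsynchronized protocol applies $u(t-\sigma)$, where $u$ is its output on the undelayed packets. The controller and the protocol together therefore form a controller for (1).

*(i) implies (iii).* Take the test plant with $B'=1$, $D'=[-1,1]$, $U=[-M,M]$ and

$$|w(t)|\le K\quad(0\le t<T),\qquad|w(T)-M|\le K, \tag{6}$$

where $M=2K+1$. Sending $M$ at time $0$ shows that $x_0\in W_{\{T\}}(KD)$. Suppose (iii) fails and a controller is safe for the delays $\tau-1$ and $\tau$. Then $T\ge\tau$, because some command must arrive by time $T$.

Feed the controller the residuals $w(t)=\frac12\big(u(t-\tau)+u(t-\tau+1)\big)$. We show by induction that, for $t<T-\tau$, they are possible under both delays. If $w(0),\dots,w(t-1)$ are possible, then $|u(t')|\le K-1$ for $t'\le t$, since these commands act before time $T$. The residual $w(t)$ is possible under both delays provided that

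$$|u(t-\tau+1)-u(t-\tau)|\le2.$$

Here $t-\tau+1\le T-2\tau$. If $T<2\tau$, both terms vanish. If $T=2\tau$ and $K\le3$, at most one is nonzero, and its size is at most $2$. If $K\le2$, both have size at most $1$. This completes the induction.

The command $u(T-\tau)$ is thus the same under both delays. It must be at least $K+1$ for the delay $\tau$ and at most $K$ for the delay $\tau-1$, a contradiction.

*Hold-or-zero protocols.* Use the same plant with $d=0$. Give the delay $\tau-1$ to the packets sent up to time $T-\tau$, and the delay $\tau$ to all later ones. Nothing arrives at time $T$, so the actuator applies zero or repeats its previous input. Either choice is incompatible with (6). ∎

## V. Extension to Several Unknown Delays

We now give each input its own unknown constant delay:

$$x(t+1)=Ax(t)+\sum_{i=1}^mb_iu_i(t-\sigma_i)+d(t). \tag{7}$$

Here $b_i$ is the $i$th column of $B$, $\sigma\in\{0,\dots,\tau\}^m$ with $\tau\ge1$, and $U=\prod_i[-\bar u_i,\bar u_i]$. In this section, sufficiency refers to all covered plants with $m$ box-constrained inputs. The known delay $T$ is common to all inputs.

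Probing the inputs one at a time takes $m$ round trips. Probing them together may create a residual of size $m$. Moreover, inputs that are too weak to be seen separately can be harmful together. We therefore probe in rounds of growing amplitude. Each round reduces the total effect of the mistimed inputs, and this makes a stronger probe safe in the next round.

Let $\alpha_i=\min\{\bar u_i,3/\|b_i\|\}$, with $3/0=\infty$. For a set $E$ of inputs, define

$$\mu(E)=\max_{|c_i|\le1}\Big\|\sum_{i\in E}c_i\alpha_ib_i\Big\|.$$

The maximum is attained at signs $c_i=\pm1$. The function $\mu$ is monotone, and adding one input increases it by at most $3$. If $\mu(E)\le2$, then $\alpha_i=\bar u_i$ for all $i\in E$. Put

$$\Delta(\sigma,\sigma')=\{i\mid\sigma_i\ne\sigma_i'\},\qquad N=\big\lceil(2m)^{3m+3}\ln(\tau+1)\big\rceil.$$

**Lemma 5.** *Let $0<\lambda\le1$ and $\hat\sigma\in\{0,\dots,\tau\}^m$. There are vectors $g(k)\in\{-1,0,1\}^m$, $k\in\mathbb Z$, with $\lambda\mu(\operatorname{supp}g(k))\le5$ and the following property. Whenever $\lambda\mu(\Delta(\sigma,\sigma'))>2$, some $s\in[\tau,\tau+N-1]$ satisfies*

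$$\lambda\Big\|\sum_i\big(g_i(s+\hat\sigma_i-\sigma_i)-g_i(s+\hat\sigma_i-\sigma_i')\big)\alpha_ib_i\Big\|>2. \tag{8}$$

*Proof.* Draw the $g(k)$ independently. Choose a size uniformly in $\{0,\dots,m\}$, then a uniform support of that size, then uniform signs. Replace the result by zero if it violates the bound on its support. Each allowed vector with $j$ nonzero entries has probability at least $(2m)^{-1-j}$.

Fix $\sigma,\sigma'$ as in the statement, and choose a minimal $E\subseteq\Delta(\sigma,\sigma')$ with $\lambda\mu(E)>2$. Minimality gives $\lambda\mu(E)\le5$. Let $c_i$ be signs that attain $\mu(E)$.

Let $P_s$ be the set of at most $2m$ arguments of $g$ in (8). Let $F_s$ be the event that, for all $k\in P_s$ and all $i$,

$$g_i(k)=\begin{cases}c_i&\text{if }i\in E\text{ and }k=s+\hat\sigma_i-\sigma_i,\\0&\text{otherwise.}\end{cases}$$

The prescribed vectors are allowed, because their supports lie in $E$. They have at most $m$ nonzero entries in total, so $F_s$ has probability at least $(2m)^{-3m}$. Since $\sigma_i\ne\sigma_i'$ on $E$, the left side of (8) equals $\lambda\mu(E)>2$ on $F_s$.

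The sets $P_s$ are translates of one another, and each meets at most $4m^2$ of them, including itself. So at least $N/(4m^2)$ of the $N$ times $s$ have pairwise disjoint $P_s$, and their events are independent. The probability that none occurs is at most

$$\exp\big(-N(2m)^{-3m-2}\big)\le(\tau+1)^{-2m}.$$

There are fewer than $(\tau+1)^{2m}$ pairs $\sigma\ne\sigma'$, so some draw works for all of them. ∎

**Theorem 4.** *Consider (7) with integers $m,\tau,r\ge1$, and let $K\ge1$.*

*(a) If $T\ge(r+1)\tau+rN$ and $K\ge17m^{1/r}$, then $(T,K)$ is sufficient.*

*(b) If $(T,K)$ is sufficient and $T\le(r+2-\varepsilon)\tau$ with $0<\varepsilon\le1$, then*

$$K\ge\frac{\varepsilon}{10(r+1)}\,m^{1/r}.$$

*(c) If $(T,K)$ is sufficient, then*

$$T\ge\max\Big\{\frac{\tau\ln m}{2\ln(20K)},\ \frac12\exp\Big(\frac m{1352K^4}\Big)\Big\}.$$

*Proof of (a).* Let $\eta=(3m/2)^{1/r}$, $\lambda_j=\eta^{j-r}$ and $L=\tau+N$. For $j=0,\dots,r$, we construct at time $jL$ an estimate $\hat\sigma^j$ of the true vector $\sigma$ such that

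$$\lambda_j\,\mu(\Delta(\hat\sigma^j,\sigma))\le2. \tag{9}$$

Any $\hat\sigma^0$ works, because $\mu\le3m$.

In round $j\ge1$, take $g$ from Lemma 5 for $\lambda_j$ and $\hat\sigma^{j-1}$. At time $(j-1)L+t$, for $0\le t<L$, send

$$u_i=\lambda_j\alpha_i\,g_i(t+\hat\sigma_i^{j-1}).$$

At the times $(j-1)L+s$ with $\tau\le s<L$, all arriving commands belong to this round. At time $jL$, choose any $\hat\sigma^j$ that is consistent with the observed residuals. The input terms predicted by $\hat\sigma^j$ and by $\sigma$ differ in norm by at most $2$ at each of these times. Lemma 5 therefore gives (9).

We next bound the contribution of round $j$ to the residual at any time $(j-1)L+s$. An input outside $\Delta(\hat\sigma^{j-1},\sigma)$ contributes either $\lambda_j\alpha_ig_i(s)b_i$ or zero. The sum of these terms has norm at most $5$. The other inputs contribute at most $\lambda_j\mu(\Delta(\hat\sigma^{j-1},\sigma))\le2\eta$.

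Let $v(t)$ be the commands, along the actual trajectory, of a controller that is safe for $(T,KD)$. In the final phase $t\ge rL$, send $u_i(t)=v_i(t+\hat\sigma_i^r-T)$. Since $T\ge rL+\tau$, each correctly estimated input contributes exactly $b_iv_i(t-T)$ to $w(t)$ from this phase. The remaining inputs form a set with $\mu\le2$, so $\alpha_i=\bar u_i$ on it. The contribution of the final phase thus differs from $Bv(t-T)$ by at most $4$.

The commands arriving at one time were sent within $\tau+1\le L$ consecutive steps. They therefore come from at most two of the $r+1$ phases. Hence

$$\|w(t)-Bv(t-T)\|\le1+2(5+2\eta)\le17m^{1/r},$$

and Lemma 1 gives safety. ∎

*Proof of (b) and (c).* Take the test plant with $B'=(1,\dots,1)$, $D'=[-1,1]$, $\bar u_i=M/m$ and requirements (6). The constant $M>K$ is chosen below. Then $x_0\in W_{\{T\}}(KD)$, so sufficiency provides a safe controller. As before, $T\ge\tau$.

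Let $u_i(t)$ be its commands in the *reference run*, in which all delays equal $\tau$ and $d=0$. Their sum $S(t)$ satisfies

$$|S(t)|\le K\quad(t<T-\tau),\qquad S(T-\tau)\ge M-K. \tag{10}$$

For any delay vector $\sigma$, put $e_\sigma(s)=\sum_i\big(u_i(s-\sigma_i)-u_i(s-\tau)\big)$.

*Step 1: hiding a delay vector.* We claim that, for $s<T$,

$$|e_\sigma(s')|\le1\ \text{ for all }s'<s-\min_i\sigma_i\quad\Longrightarrow\quad|e_\sigma(s)|\le2K. \tag{11}$$

This is trivial for $s<0$. Otherwise, let $t=s-\min_i\sigma_i$. Run the system with delays $\sigma$, with $d=-e_\sigma$ before time $t$ and $d=0$ from then on. By induction, this run has the reference residuals before time $t$, and hence the reference commands through time $t$. So $w(s)=S(s-\tau)+e_\sigma(s)$, and (11) follows from (6) and (10).

*Step 2: small commands can grow only slowly.* Fix an integer $h\in[1,\tau]$ and put

$$\ell=\tau-h+1,\qquad G=\lceil1+8K\tau/h\rceil\le10K\tau/h.$$

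Let $\pi_i(t)$ be the maximum of $|u_i(t')|$ over $t'<t$ with $t'\le T-\tau$. Call a set $E$ of inputs *quiet at $t$* if $\sum_{i\in E}\pi_i(t)\le1/2$. We show that such a set satisfies

$$\sum_{i\in E}\pi_i(t+\ell)\le G/2. \tag{12}$$

Let $\bar t=\min\{t+\ell-1,T-\tau\}$. We may assume $\bar t\ge t$, since otherwise the $\pi_i$ do not change. Consider a window $[k,k']\subseteq[t-1,\bar t\,]$ with $1\le k'-k\le h$, and pick $k_i\in[k,k']$ for each $i\in E$. Set $s=k+\tau<T$. Let $\sigma_i=s-k_i\in[\tau-h,\tau]$ on $E$, and $\sigma_i=\tau$ elsewhere.

If $s'<s-\min_i\sigma_i$, then $s'<\bar t\le t+\tau-h$. So $e_\sigma(s')$ involves only commands of $E$ sent before time $t$, and $|e_\sigma(s')|\le1$. By (11),

$$\Big|\sum_{i\in E}\big(u_i(k_i)-u_i(k)\big)\Big|\le2K.$$

Choose the $k_i$ first as maximizers and then as minimizers of the $u_i$ on the window, and subtract. The oscillations of the $u_i$, $i\in E$, on the window then sum to at most $4K$. The interval $[t-1,\bar t\,]$ is covered by at most $\lceil\ell/h\rceil=\lfloor\tau/h\rfloor$ such windows, with consecutive windows sharing an endpoint. The left side of (12) is thus at most $1/2+4K\tau/h\le G/2$.

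*Step 3: counting rounds.* By (12), if a set that is quiet at $t$ is split into $G$ parts, one part is quiet at $t+\ell$. Every set is quiet at $0$. So if $m\ge G^j$ for an integer $j\ge0$, repeated splitting into equal parts yields an input $i$ that is quiet at $j\ell$. By (12) again, $\pi_i((j+1)\ell)\le G/2$.

On the other hand, (10) and the input bounds give $u_i(T-\tau)\ge M/m-K$. Choosing $M>m(K+G/2)$ forces $T-\tau\ge(j+1)\ell$. We have proved

$$m\ge(10K\tau/h)^j\quad\Longrightarrow\quad T\ge\tau+(j+1)(\tau-h+1). \tag{13}$$

For (b), take $j=r$ and $h=\lceil\varepsilon\tau/(r+1)\rceil$. The lower bound on $T$ in (13) then exceeds $(r+2-\varepsilon)\tau$. So the premise fails, and $m<(10K(r+1)/\varepsilon)^r$. For the first bound in (c), take $h=\lceil\tau/2\rceil$ and $j=\lfloor\ln m/\ln(20K)\rfloor$.

*Step 4: the exponential bound.* Now take $M=13K^2$ instead. Independently for each $i$, let $\sigma_i=\tau-1$ with probability $1/(4K)$, and $\sigma_i=\tau$ otherwise. The mean of $e_\sigma(s)$ is

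$$\frac{S(s-\tau+1)-S(s-\tau)}{4K}.$$

By (10), it has size at most $1/2$ for $s<T-1$, and it is at least $13K/4-1/2$ for $s=T-1$.

Each $e_\sigma(s)$ is a sum of $m$ independent terms, each confined to an interval of length at most $2M/m$. By Hoeffding's inequality [16], it deviates from its mean by more than $1/2$ with probability at most $2\exp(-m/(8M^2))$. If $2T<\exp(m/(1352K^4))$, some $\sigma$ has no such deviation for $0\le s<T$. For this $\sigma$ we have $|e_\sigma(s)|\le1$ for $s<T-1$, while $e_\sigma(T-1)\ge13K/4-1>2K$. This contradicts (11). ∎

**Corollary 2.** *Consider (7) with $m\ge2$.*

*(a) Fix a noninteger $\rho>2$, and let $r=\lfloor\rho\rfloor-1$ and $T=\lfloor\rho\tau\rfloor$. For all $\tau$ large enough in terms of $m$ and $\rho$, the infimum of the sufficient $K$ lies between $c_\rho m^{1/r}$ and $17m^{1/r}$, where $c_\rho>0$ depends only on $\rho$.*

*(b) Fix $K\ge34$. There are $c_K>0$ and an absolute constant $C$ such that, for all $m$ and $\tau$, the least sufficient $T$ satisfies*

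$$c_K\big(\tau\ln m+e^{c_Km}\big)\le T\le C\big(\tau\ln m+e^{Cm\ln m}\big).$$

*Proof.* For (a), use $N=o(\tau)$ in Theorem 4(a) and $\varepsilon=r+2-\rho$ in Theorem 4(b). The lower bound in (b) follows from Theorem 4(c). For the upper bound, take $r=\lceil\log_2m\rceil$. Since $\ln(1+\tau)\le\sqrt\tau$, we have $N\le1+\tau+(2m)^{6m+6}$. ∎

The controllers in Theorems 3 and 4(a) rely only on the residuals and on Lemma 1. They therefore remain valid when $Ax$ is replaced by any known map $f(x)$ and $X$ by any set.

## VI. Example

We apply Theorem 1 to the scalar system of [2], without preview:

$$x(t+1)=ax(t)+u(t-\sigma)+d(t),\qquad a=1.5,\quad|u|\le20,\quad|d|\le2,\quad|x|\le32.$$

For $\sigma\le4$, the set $X\ominus D_\sigma$ is itself controlled invariant, so $\hat C_\sigma=\{|\hat x|\le36-4a^\sigma\}$. Every known delay up to $4$ can therefore be handled from the origin. The second line of (4) becomes

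$$|a^{\sigma+1}x(t)+y(t+1)|\le36-6a^\sigma,\qquad\sigma\in\mathcal T,\ \sigma\ge t. \tag{14}$$

First let $\mathcal T=\{3,4\}$. At $t=3$, subtracting the two constraints gives $(a^5-a^4)|x(3)|\le21.375$, so $|x(3)|<8.5$. But the disturbance moves $x(3)$ over an interval of length $19$. Thus $W^{\rm out}$ is empty. No controller is safe from any state, although each delay is manageable when it is known.

Next let $\mathcal T=\{0,1,2,3\}$. The constraint on $x(3)$ under the delay $3$ requires $|x_0|\le20/3$. Such a state gives $|x(1)|\le12$, $|x(2)|\le20$ and $|x(3)|\le32$ as long as no command has acted. For $x_0\ge0$, choose the commands so that

$$u(0)=-\max\{3x_0,5\},\qquad y(2)=(1-a^4)\,x(1),\qquad y(3)=(\tfrac34-a^4)\,x(2).$$

Substitution gives $|u(1)|\le18.75$, $|u(2)|\le13.125$ and (14) for $t\le2$. Invariance of $\hat C_3$ supplies $u(3)$. The first command is visible because $|u(0)|>4$. By symmetry,

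$$W^{\rm in}=W_{\mathcal T}=W^{\rm out}=[-20/3,\ 20/3].$$

In both cases the bounds meet and give the maximal safe set exactly.

## VII. Conclusions

For an unknown constant input delay, the maximal safe set can be bracketed by a computation whose dimension does not grow with the delay. For covered plants the loss is at most the sharp factor $1+2\sqrt2$ in the disturbance. For the same plants, we determined which known-delay designs withstand one uncertain or time-varying delay, and found the order of the trade-off between delay margin and disturbance margin for several long delays.

Two gaps remain. The best factor achievable by convex sets lies between $3$ and $1+2\sqrt2$, and the exponents in Corollary 2(b) differ by a factor $\ln m$. Noisy measurements, fractional delays and arbitrary initial input histories are not treated here.
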